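\documentclass[11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Entropic VQR with infinitely many covariates]{Entropic vector quantile regression with infinitely many covariates: Sharp conditions for dual attainment}
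\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kato and Wang proved strong duality and dual attainment for entropic vector quantile regression (VQR) with finitely many covariates, under a rank condition and a coercivity condition. We allow an arbitrary family of integrable covariates, described by its closed linear span $W$ in $L^1$, and determine when their theorem remains true. First, strong duality always holds. Dual potentials exist for all responses and all covariate laws comparable to the given one if and only if the unit ball of $W$ is closed under almost sure convergence. Second, in any single problem whose constraint is active, dual potentials exist for all submodels if and only if $W$ has the small-ball property. The positive results cover finitely many integrable covariates with no further assumption, Gaussian process covariates, and additive models in two variables with a positive density. For additive models in three variables, potentials can fail to exist even when the covariates are bounded and the response is binary.
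\end{abstract}

\maketitle

\section{Introduction}
\subsection{Overview}
Vector quantile regression, introduced by Carlier, Chernozhukov and Galichon \cite{CCG16}, couples a reference variable $U\sim\mu$ with a covariate--response pair $(X,Y)\sim\nu$. The coupling brings $U$ as close to $Y$ as possible while keeping $X$ mean-independent of $U$. With the entropic penalty of \cite{CCDG22}, the problem is
\begin{equation}\label{eq:intro}
\inf_{\pi\in\Pi(\mu,\nu)}\Big\{\E_\pi\big[\|U-Y\|^2/2\big]+\eps\KL{\pi}{\mu\otimes\nu}:\ \E_\pi[X\mid U]=\E[X]\Big\}.
\end{equation}
For $X\in\R^{d_x}$, Kato and Wang \cite[Theorem 2.1]{KW26a} showed that (\ref{eq:intro}) has no duality gap and that its solution has density
\begin{equation}\label{eq:KW}
\exp\Big(\big(f(u)+\langle g(u),x\rangle+h(x,y)-\|u-y\|^2/2\big)/\eps\Big)
\end{equation}
with respect to $\mu\otimes\nu$, where $f,g,h$ are integrable and solve the dual problem. They assume that $X$ has a finite, invertible covariance matrix and that relative entropy is coercive for a Wasserstein topology. They verify coercivity when $\|X\|$ has exponential moments of all orders.

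Many regression models have infinitely many covariates. Examples are functional linear models, additive models and varying-coefficient models. In each of them the constraint reads $\E_\pi[w(X)\mid U]=\E[w(X)]$ for all $w$ in a closed subspace $W$ of $L^1$, and the term $f(u)+\langle g(u),\cdot\rangle$ in (\ref{eq:KW}) should become an element $G(u,\cdot)$ of $W$. We identify the spaces $W$ for which this is so.

Our first main result, Theorem \ref{thm:main}, gives strong duality for every $W$. It gives dual attainment, with a bound on the potentials that does not depend on $W$, whenever $W$ is \emph{nicely placed}, meaning that its unit ball is closed under almost sure convergence. This condition is also necessary in the following sense. If it fails, then for every $\eps>0$ and every non-Dirac $\mu$, attainment fails for a binary response after the covariate law is reweighted by a factor bounded away from $0$ and $\infty$. Finite-dimensional spaces are nicely placed, so the theorem contains \cite[Theorem 2.1]{KW26a} and shows that a first moment of $X$ can replace its assumptions on the covariates.

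Our second main result, Theorem \ref{thm:sub}, keeps the data fixed and varies the model. If the constraint is active, then all submodels of $W$ have dual potentials exactly when $W$ satisfies a small-ball condition. Finally, for additive models we find that potentials exist with two variables and may not exist with three (Theorem \ref{thm:add}).

The existence proof solves the dual problem directly and recovers the coupling from perturbations that are bounded above. Such perturbations need no exponential moments. Most of the work lies in the two converses. We show that attainment holds if and only if the primal objective has derivative zero at the optimizer in the direction of $\mu\otimes\nu$. We then construct increasing sequences of convex problems in whose limit a new inequality constraint appears. The construction keeps the multiplier of this constraint bounded away from zero, which forces the derivative to be positive.

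\subsection{Related literature}
Apart from \cite{KW26a}, the closest work is that of Carlier, Malamut and Sylvestre \cite{CMS25}. They prove dual attainment for weak transport with conditional moment constraints, including entropic VQR, on compact spaces. For compactly supported marginals, \cite{KW26b} gives explicit bounds on the potentials and convergence of Sinkhorn algorithms. Dual attainment for entropic martingale transport is studied in \cite{NW24,CXZ26}. All of these papers constrain the conditional mean of a finite-dimensional vector, and the obstruction found here does not arise in finite-dimensional VQR. Nonlinear versions of VQR are used in \cite{RVRB22,KFK25}. The entropic problem in \cite{KFK25} imposes full independence, and then splits into one transport problem for each covariate value.

General duality for entropy minimization under linear constraints is developed in \cite{Csi75,Leo08}. Exhausting the constraints by increasing families is a standard device \cite{Csi75,Nut21}, also used in \cite{KW26a}. The quantity $\Delta$ in Proposition \ref{prop:defect} is the slack in Csisz\'ar's Pythagorean inequality at the product measure. Its nonnegativity and the integrability of the log density are classical.

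Koml\'os' theorem was applied to the dual of unregularized VQR in \cite{CCG17}, and we borrow this idea. Nicely placed subspaces were introduced by Godefroy \cite{God84}, building on work of Bukhvalov and Lozanovskii; see \cite[Chapter IV]{HWW93}. Our existence step parallels the known existence of best approximations from such subspaces. The small-ball condition, familiar in statistics from \cite{Men15}, characterizes the reflexive subspaces of $L^1$ \cite{KP62}. Theorem \ref{thm:sub} thus resembles the consequence of James' theorem that a Banach space is reflexive if and only if all its closed subspaces admit best approximations. None of these Banach space results is needed in our proofs. To our knowledge, the two characterizations of dual attainment are new.

\subsection{Organization}
Section \ref{sec:dual} formulates the problem and states the main theorems. Section \ref{sec:ex} treats examples. The corresponding proofs are in Sections \ref{sec:pfdual} and \ref{sec:pfex}.

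\subsection{Notation}
We write $\Pi(\mu,\nu)$ for the set of couplings, $\mathsf{KL}$ for relative entropy, and $a^\pm=\max\{\pm a,0\}$. The $L^1$ norm is $\|\cdot\|_1$ when the measure is clear. A function of some of the variables $(u,x,y)$ is also viewed as a function of all of them, and $z=(x,y)$. Two probability measures are \emph{comparable} if each is bounded by a constant multiple of the other.

\section{Duality theory for general covariate spaces}\label{sec:dual}
\subsection{Entropic VQR over a covariate space}
Let $\calX$ be a Polish space. By \emph{data} we mean a number $\eps>0$, a probability measure $\mu$ on $\R^{d_y}$ with finite second moment, and the law $\nu$ of a pair $(X,Y)\in\calX\times\R^{d_y}$ with $\E[\|Y\|^2]<\infty$. The law $\kappa$ of $X$ is the \emph{covariate law}. Put
\[
R:=\mu\otimes\nu,\qquad c(u,y):=\|u-y\|^2/2,\qquad \bar c:=\int c\,dR.
\]

A \emph{covariate space} is a closed linear subspace $W\subset L^1(\kappa)$ containing the constants. Its feasible set is
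\[
\calQ(W):=\big\{\pi\in\Pi(\mu,\nu):\ \E_\pi[w(X)\mid U]=\E[w(X)]\ \text{a.s., for each } w\in W\big\}.
\]
Imposing the constraint on any family of integrable functions is the same as imposing it on the covariate space that the family generates. The primal problem is
\begin{equation}\label{eq:primal}
\sT(W):=\inf_{\pi\in\calQ(W)}\Big(\int c\,d\pi+\eps\KL{\pi}{R}\Big).
\end{equation}
When $W$ consists of the constants, this is entropic optimal transport.

\begin{proposition}[Primal attainment]\label{prop:primal}
Problem (\ref{eq:primal}) has a unique solution $\pi^\eps$. If covariate spaces $W_1\subset W_2\subset\cdots$ have dense union in $W$, then $\sT(W_n)\uparrow\sT(W)$.
\end{proposition}

\subsection{Duality}
Let $L^1(\mu;W)$ be the set of $G\in L^1(\mu\otimes\kappa)$ such that $G(u,\cdot)\in W$ for $\mu$-a.e.\ $u$, and let
\[
\calS(W):=\{G+h:\ G\in L^1(\mu;W),\ h\in L^1(\nu)\}\subset L^1(R).
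\]
The dual problem is
\begin{equation}\label{eq:dual}
\sD(W):=\sup_{F\in\calS(W)}D(F),\qquad D(F):=\int F\,dR-\eps\int e^{(F-c)/\eps}\,dR+\eps.
\end{equation}
If $G+h$ attains the supremum, we call $(G,h)$ \emph{dual potentials}.

\begin{proposition}[Weak duality]\label{prop:weak}
If $\pi\in\calQ(W)$ has density $p$ with respect to $R$, and $F\in\calS(W)$ satisfies $D(F)>-\infty$, then
\begin{equation}\label{eq:gap}
\int c\,d\pi+\eps\KL{\pi}{R}-D(F)\ \ge\ \eps\int\big(\sqrt p-e^{(F-c)/(2\eps)}\big)^2\,dR.
\end{equation}
In particular, $\sT(W)\ge\sD(W)$.
\end{proposition}

\begin{definition}[\cite{God84}]
A covariate space $W$ is \emph{nicely placed} if $w_n\in W$, $\sup_n\|w_n\|_1<\infty$ and $w_n\to w$ $\kappa$-a.e.\ together imply $w\in W$.
\end{definition}

We can now state the first main result.

\begin{theorem}[Strong duality and dual attainment]\label{thm:main}
Let $\kappa$ be a probability measure on $\calX$ and let $W\subset L^1(\kappa)$ be a covariate space.
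\begin{enumerate}
\item[(i)] (Strong duality). For all data with covariate law $\kappa$, we have $\sT(W)=\sD(W)$.
\item[(ii)] (Dual attainment). If $W$ is nicely placed, then for all such data there are dual potentials $(G^\eps,h^\eps)\in L^1(\mu;W)\times L^1(\nu)$. They satisfy
\begin{equation}\label{eq:density}
\frac{d\pi^\eps}{dR}(u,x,y)=e^{(G^\eps(u,x)+h^\eps(x,y)-c(u,y))/\eps},
\end{equation}
\[
\sT(W)=\int(G^\eps+h^\eps)\,dR,\qquad \|G^\eps+h^\eps\|_1\le2\bar c+\eps,
\]
and are unique up to the shifts $(G^\eps+w,h^\eps-w)$, $w\in W$.
\item[(iii)] (Converse). Suppose that $W$ is not nicely placed. For every $\eps>0$ and every non-Dirac $\mu$ with finite second moment, there is a law $\nu'$ with a two-valued response and covariate law comparable to $\kappa$ for which (\ref{eq:dual}) has no solution. For these data the optimal coupling has no representation (\ref{eq:density}) with $G^\eps+h^\eps\in\calS(W)$.
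\end{enumerate}
\end{theorem}

Comparable laws have the same null sets and equivalent $L^1$ norms, hence the same nicely placed spaces. Parts (ii) and (iii) therefore say that \emph{$W$ is nicely placed if and only if dual potentials exist for all data whose covariate law is comparable to $\kappa$}. The change of covariate law in (iii) cannot be omitted; see Proposition \ref{prop:hyper}.

\begin{corollary}\label{cor:finite}
Let $X\in\R^{d_x}$ be integrable and centered, and let $W=\spn\{1,x_1,\dots,x_{d_x}\}$. There is $(f,g,h)\in L^1(\mu)\times L^1(\mu;\R^{d_x})\times L^1(\nu)$ that maximizes $D(f+\langle g,x\rangle+h)$ over this class. Moreover, $\pi^\eps$ has density (\ref{eq:KW}), and the maximum equals $\sT(W)=\int f\,d\mu+\int h\,d\nu$.
\end{corollary}

This is the conclusion of \cite[Theorem 2.1]{KW26a}, without either part of Assumption 2.1 there and without a second moment of $X$. The next proposition describes what happens for arbitrary $W$, and is the criterion behind both converses.

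\begin{proposition}\label{prop:defect}
For any data and any covariate space $W$, the density $p^\eps:=d\pi^\eps/dR$ is positive $R$-a.e., and $F^\eps:=c+\eps\log p^\eps\in L^1(R)$. Put
\[
\Delta(W):=\int F^\eps\,dR-\sT(W)=\bar c-\int c\,d\pi^\eps-\eps\big(\KL{\pi^\eps}{R}+\KL{R}{\pi^\eps}\big).
\]
\begin{enumerate}
\item[(i)] Every maximizing sequence $F_n$ for (\ref{eq:dual}) converges to $F^\eps$ in $R$-measure, and $\|F_n-F^\eps\|_1\to\Delta(W)$.
\item[(ii)] Dual potentials exist $\iff F^\eps\in\calS(W)\iff\Delta(W)=0$.
\item[(iii)] $\Delta(W)$ is the right derivative at $\lambda=0$ of the primal objective along $(1-\lambda)\pi^\eps+\lambda R$.
\end{enumerate}
\end{proposition}

For instance, the dual solutions for increasing finite-dimensional spaces with dense union in $W$ form a maximizing sequence. They always converge in measure, and they converge in $L^1$ exactly when $W$ has dual potentials.

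\subsection{Submodels}
A \emph{submodel} of $W$ is a covariate space $V\subset W$. We say that $W$ has the \emph{small-ball property} if there is $\tau>0$ such that
\begin{equation}\label{eq:sb}
\kappa\big(|w|\ge\tau\|w\|_1\big)\ge\tau\qquad\text{for all } w\in W.
\end{equation}

\begin{theorem}[Dual attainment for all submodels]\label{thm:sub}
Fix data and a covariate space $W$, and suppose that the unconstrained entropic optimal coupling does not belong to $\calQ(W)$. Then every submodel of $W$ has dual potentials if and only if $W$ has the small-ball property.
\end{theorem}

If the unconstrained coupling does belong to $\calQ(W)$, its potentials solve the dual problem of every submodel. So the theorem settles the question for all data.

\begin{remark}
Except for the choice of the response in Theorem \ref{thm:main}~(iii), the proofs for this section use only that $c$ is Borel and $0\le c(u,z)\le c_1(u)+c_2(z)$ with $c_1\in L^1(\mu)$ and $c_2\in L^1(\nu)$. All the other statements above hold for such costs.
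\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Functional and nonparametric covariates}

\begin{proposition}\label{prop:ex}
The following covariate spaces are nicely placed, and the first has the small-ball property.
\begin{enumerate}
\item[(i)] The closure of a linear space that contains $1$ and on which $\|w\|_{L^2(\kappa)}\le C\|w\|_1$. This includes the space generated by any jointly Gaussian family of covariates.
\item[(ii)] $L^1(\kappa)$, for which the constraint is independence of $U$ and $X$.
\item[(iii)] For $X=(X',X'')$ with $X''\in\R^k$, the space of all integrable functions $b_0(x')+\langle b(x'),x''\rangle$ with Borel coefficients $b_0,b$.
\end{enumerate}
\end{proposition}

The next example explains why Theorem \ref{thm:main}~(iii) allows a comparable covariate law.

\begin{proposition}\label{prop:hyper}
Let $\kappa$ be uniform on $[0,1]$, let $b=\one_{[0,1/2]}-\one_{(1/2,1]}$, and let $W=\{w\in L^1(\kappa):\int wb\,d\kappa=0\}$. Then $W$ is not nicely placed, but dual potentials exist for all data whose covariate law is exactly $\kappa$.
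\end{proposition}

\subsection{Additive case}
For $X\in[0,1]^{d_x}$, let $W_{\rm add}$ be the closure in $L^1(\kappa)$ of the sums $w_1(x_1)+\dots+w_{d_x}(x_{d_x})$ of bounded Borel functions.

\begin{theorem}\label{thm:add}
\begin{enumerate}
\item[(i)] If $d_x=2$ and $X$ has an a.e.\ positive Lebesgue density, then $W_{\rm add}$ is nicely placed, so dual potentials exist.
\item[(ii)] Let $d_x=3$. For every $\eps>0$ and every non-Dirac $\mu$ with finite second moment, there is a pair $(X,Y)$ for which $W_{\rm add}$ has no dual potentials. Here $Y$ takes two values and $X$ has a Lebesgue density bounded away from zero.
\end{enumerate}
\end{theorem}

\begin{remark}
In (ii), Gram--Schmidt orthogonalization gives nonzero, centered, mutually orthogonal functions $e_n$ with $|e_n|\le2^{-n}$ that generate $W_{\rm add}$. The $\ell^2$-valued covariate $(e_n(X))_n$ generates the same $\sigma$-field as $X$ up to null sets, so it defines the same problem. It has compact support and an injective covariance operator. Thus the direct Hilbert space analogue of \cite[Theorem 2.1]{KW26a} is false.
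\end{remark}

\section{Proofs for Section \ref{sec:dual}}\label{sec:pfdual}
We work with densities. Let $\calP\subset L^1(R)$ be the closed convex set of densities of couplings of $(\mu,\nu)$. The feasible densities are
\[
\calP(W):=\Big\{p\in\calP:\ \int a(u)w(x)(p-1)\,dR=0\ \text{ for all } a\in L^\infty(\mu),\ w\in W\Big\}.
\]
The primal objective is $J(p):=\int(cp+\eps p\log p)\,dR$. Let $J_W$ equal $J$ on $\calP(W)$ and $+\infty$ on the rest of $\calP$. Call $K:\calP\to[0,\infty]$ \emph{admissible} if it is convex and lower semicontinuous in $L^1(R)$, with $K\ge J$ and $K(1)=\bar c$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:compact}
\begin{enumerate}
\item[(i)] If $\varphi$ is Borel and $|\varphi(u,z)|\le\varphi_1(u)+\varphi_2(z)$ with $\varphi_1\in L^1(\mu)$ and $\varphi_2\in L^1(\nu)$, then $p\mapsto\int\varphi p\,dR$ is continuous on $\calP$. In particular, $J_W$ is admissible.
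\item[(ii)] If $K_1\le K_2\le\cdots$ are admissible, then $K:=\sup_nK_n$ attains its minimum and $\inf K_n\uparrow\min K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Truncating $\varphi$ at $\pm2M$ changes the integral by at most $\int(\varphi_1-M)^+d\mu+\int(\varphi_2-M)^+d\nu$, uniformly over $\calP$. This proves continuity. Hence $\calP(W)$ is closed and the cost term is continuous. The entropy term is lower semicontinuous by Fatou's lemma.

(ii) Let $L:=\lim_n\inf K_n\le\bar c$. The sets $\{K_n\le L+1/n\}$ are nonempty, decreasing, closed and convex. They are uniformly integrable because $K_n\ge J$, so they are weakly compact by the Dunford--Pettis theorem. Any $p$ in their intersection satisfies $K(p)\le L\le\inf K$.
\end{proof}

Given a finite Borel partition $(A_i)$ of $\R^{d_y}$, discard the $\mu$-null cells and put $\mu_i:=\mu(A_i)$. The \emph{average} of $p\in\calP$ over the partition is
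\[
\sum_i\one_{A_i}(u)p_i(z),\qquad p_i(z):=\mu_i^{-1}\int_{A_i}p(u,z)\,d\mu(u)\le\mu_i^{-1}.
\]
We call densities of this form \emph{step densities}. They are bounded.

\begin{lemma}\label{lem:step}
Every $p\in\calP(W)$ has averages $p^{(n)}\in\calP(W)$ with $p^{(n)}\to p$ in $L^1(R)$ and $J(p^{(n)})\to J(p)$.
\end{lemma}
\begin{proof}
Taking $a=\one_{A_i}$ gives $\int wp_i\,d\nu=\int w\,d\kappa$ for all $w\in W$. Also $\sum_i\mu_ip_i=1$, so averages are feasible. Along refining partitions that generate the Borel $\sigma$-field, they converge to $p$ in $L^1(R)$ by martingale convergence. Averaging does not increase the entropy, by Jensen's inequality. Now apply Lemma \ref{lem:compact}~(i).
\end{proof}

\begin{lemma}\label{lem:closed}
The space $\calS(W)$ is closed in $L^1(R)$. If $W$ is nicely placed, then $\calS(W)$ contains every $R$-a.e.\ limit of an $L^1$-bounded sequence of its elements.
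\end{lemma}
\begin{proof}
A function $F\in L^1(R)$ lies in $\calS(W)$ if and only if
\begin{equation}\label{eq:diff}
F(u,\cdot)-F(u',\cdot)\in W\qquad\text{for $\mu\otimes\mu$-a.e. }(u,u').
\end{equation}
Necessity is clear. Conversely, by Fubini's theorem there is $u'$ such that $h:=F(u',\cdot)\in L^1(\nu)$ and $F(u,\cdot)-h\in W$ for a.e.\ $u$. Integrating $F-h$ against the conditional law of $Y$ given $X$ gives a version of it in $L^1(\mu;W)$.

Let $F_n\in\calS(W)$ and put $d_n:=F_n(u,\cdot)-F_n(u',\cdot)$. If $F_n\to F$ in $L^1(R)$, then along a subsequence $d_n\to F(u,\cdot)-F(u',\cdot)$ in $L^1(\nu)$ for a.e.\ $(u,u')$. So $F$ satisfies (\ref{eq:diff}).

If instead $F_n\to F$ a.e.\ and $\sup_n\|F_n\|_1<\infty$, Fatou's lemma gives $F\in L^1(R)$ and $\liminf_n\|d_n\|_{L^1(\nu)}<\infty$ for a.e.\ $(u,u')$. For a.e.\ pair, $F(u,\cdot)-F(u',\cdot)$ is therefore the a.e.\ limit of a bounded sequence in $W$. When $W$ is nicely placed, (\ref{eq:diff}) follows.
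\end{proof}

\subsection{Proof of Proposition \ref{prop:primal}}
Lemma \ref{lem:compact}~(ii) with $K_n=J_W$ gives existence, and strict convexity gives uniqueness. For $p\in\calP$ we have $|\int aw(p-1)\,dR|\le2\|a\|_\infty\|w\|_1$. Hence $\bigcap_n\calP(W_n)=\calP(W)$, that is, $J_{W_n}\uparrow J_W$. The same lemma gives the second claim. \qed

\subsection{Proof of Proposition \ref{prop:weak}}
By Lemma \ref{lem:step} we may assume that $p$ is a step density. Write $F=G+h$. For a.e.\ $u\in A_i$, the identity $\int wp_i\,d\nu=\int w\,d\kappa$ applies to $w=G(u,\cdot)$. Since $p$ is bounded, Fubini's theorem gives $\int Fp\,dR=\int F\,dR$. With $r:=e^{(F-c)/\eps}$, it follows that
\[
J(p)-D(F)=\eps\int\Big(p\log\frac pr-p+r\Big)\,dR\ge\eps\int(\sqrt p-\sqrt r)^2\,dR,
\]
where we used $\log s\le s-1$ at $s=\sqrt{r/p}$. \qed

\subsection{Proof of Theorem \ref{thm:main} (i), (ii) and Corollary \ref{cor:finite}}
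In Steps 1--3, $W$ is nicely placed.

\underline{Step 1}. We find a dual maximizer. With $\phi(s):=e^s-1-s\ge(|s|-1)^+$, we have
\begin{equation}\label{eq:coercive}
D(F)=\bar c-\eps\int\phi\big((F-c)/\eps\big)\,dR,\qquad\text{so}\qquad\|F\|_1\le2\bar c+\eps-D(F).
\end{equation}
As $D(0)\ge0$, there is a maximizing sequence with $D(F_n)\ge0$, and it is bounded in $L^1(R)$. Koml\'os' theorem \cite{Kom67} states that an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge a.e.\ to an integrable function. Call the limit $F$. The means are maximizing because $D$ is concave, and $F\in\calS(W)$ by Lemma \ref{lem:closed}. Fatou's lemma in (\ref{eq:coercive}) gives $D(F)=\sD(W)\ge0$. In particular, $\|F\|_1\le2\bar c+\eps$ and $p:=e^{(F-c)/\eps}\in L^1(R)$.

\underline{Step 2}. We show that $p\in\calP(W)$. Suppose that $H\in\calS(W)$ is bounded above and $Hp\in L^1(R)$. For $0<s\le1$ we have $\eps|e^{sH/\eps}-1|/s\le C|H|$ with a constant $C$. Dominated convergence gives
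\begin{equation}\label{eq:foc}
0\ge\lim_{s\downarrow0}\frac{D(F+sH)-D(F)}s=\int H(1-p)\,dR.
\end{equation}
Taking $H=\pm b(z)$ with $b$ bounded shows that $\int p(u,z)\,d\mu(u)=1$ for $\nu$-a.e.\ $z$. Now let $w\in W$ and $|a|\le1$, and take
\[
H=\pm a(u)w(x)-|w(x)|.
\]
This function is nonpositive and lies in $\calS(W)$, and $\int|H|p\,dR\le2\|w\|_1$. Since $\int|w|(1-p)\,dR=0$, (\ref{eq:foc}) gives $\int aw(p-1)\,dR=0$. The case $w=1$ is the remaining marginal constraint, so $p\in\calP(W)$.

\underline{Step 3}. We show that $p$ is optimal. For $0<s\le1$, the inequality $D((1-s)F)\le D(F)$ reads
\[
\int p\,\frac{\eps(1-e^{-sF/\eps})}s\,dR\le\int F\,dR.
\]
At $s=1$ the integrand is the integrable function $\eps(p-e^{-c/\eps})$. As $s\downarrow0$ it increases to $pF=cp+\eps p\log p$. Monotone convergence gives $J(p)\le\int F\,dR=D(F)$. By weak duality, $p=d\pi^\eps/dR$ and $\sT(W)=\sD(W)=\int F\,dR$.

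By (\ref{eq:gap}), $F$ is the only maximizer. Finally, $G+h=0$ forces $G(u,\cdot)=-h\in W$ for a.e.\ $u$, which gives uniqueness up to shifts. This proves (ii).

\underline{Step 4}. Let $W$ be arbitrary. Since $L^1(\kappa)$ is separable, there are increasing finite-dimensional covariate spaces $W_n$ with dense union in $W$. Their unit balls are compact, so they are nicely placed. Hence $\sD(W)\ge\sD(W_n)=\sT(W_n)\uparrow\sT(W)$, which with weak duality proves (i).

For the corollary, choose a basis of $W$ consisting of $1$ and some of the coordinates. The coefficient functionals are integrals against bounded functions. So $L^1(\mu;W)$ is exactly the set of functions $G=f(u)+\langle g(u),x\rangle$ with $f,g$ integrable. As $X$ is centered, $\int G\,dR=\int f\,d\mu$, and (ii) applies. \qed

\subsection{Proof of Proposition \ref{prop:defect}}
Let $F_n$ be a maximizing sequence with $D(F_n)>-\infty$, and put $r_n:=e^{(F_n-c)/\eps}$. By strong duality and (\ref{eq:gap}), $\sqrt{r_n}\to\sqrt{p^\eps}$ in $L^2(R)$, so $r_n\to p^\eps$ in $L^1(R)$. Passing to the limit in (\ref{eq:gap}) also gives, for later use,
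\begin{equation}\label{eq:growth}
J(p)-\sT(W)\ge\eps\int(\sqrt p-\sqrt{p^\eps})^2\,dR\ge\frac\eps4\|p-p^\eps\|_1^2,\qquad p\in\calP(W).
\end{equation}

(i) By (\ref{eq:coercive}), $F_n$ is bounded in $L^1(R)$. Fatou's lemma along a subsequence with $r_n\to p^\eps$ a.e.\ shows that $F^\eps\in L^1(R)$. Hence $p^\eps>0$ a.e.\ and $F_n\to F^\eps$ in measure. The functions $(F_n-F^\eps)^+\le c+\eps r_n+|F^\eps|$ are uniformly integrable, so they tend to $0$ in $L^1(R)$. Also $\int F_n\,dR=D(F_n)+\eps(\int r_n\,dR-1)\to\sT(W)$. Therefore
\[
\|F_n-F^\eps\|_1=2\int(F_n-F^\eps)^+\,dR+\int(F^\eps-F_n)\,dR\to\Delta(W).
\]

(ii) If a maximizer exists, (i) applied to a constant sequence gives $\Delta(W)=0$. If $\Delta(W)=0$, then $F^\eps\in\calS(W)$ by (i) and Lemma \ref{lem:closed}. If $F^\eps\in\calS(W)$, it is a maximizer because $D(F^\eps)=\sT(W)+\Delta(W)\ge\sT(W)$.

(iii) Let $p\in\calP$ be bounded. The difference quotients of the convex function $s\mapsto cs+\eps s\log s$ are monotone, and $J(p)$ and $J(p^\eps)$ are finite. Monotone convergence gives
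\begin{equation}\label{eq:deriv}
\lim_{\lambda\downarrow0}\frac{J((1-\lambda)p^\eps+\lambda p)-J(p^\eps)}\lambda=\int F^\eps(p-p^\eps)\,dR.
\end{equation}
Take $p=1$ and use $\int F^\eps p^\eps\,dR=\sT(W)$. \qed

\subsection{A lemma for the two converses}
Fix $t>0$ and a convex function $N:\calP\to[0,\infty)$ with $N(1)=0$. For admissible $K$, define
\[
\widehat K(s):=\inf\{K(p):p\in\calP,\ N(p)\le s\},\qquad s\ge0.
\]
This function is finite, convex and nonincreasing. For $\delta>0$, call $K$ \emph{$\delta$-steep} if the right derivative of $\widehat K$ at $t$ is strictly less than $-\delta$.

\begin{lemma}\label{lem:steep}
\begin{enumerate}
\item[(i)] Let $V$ be a covariate space. If the minimizer $p_0$ of $J_V$ is at positive $L^1$ distance from $\{p\in\calP(V):N(p)\le t\}$, then $J_V$ is $\delta$-steep for some $\delta>0$.
\item[(ii)] Let $K$ be $\delta$-steep, let $K_j\ge K$ be admissible, and let $t'>t$. If $\limsup_j\widehat K_j(s)\le\widehat K(s)$ for all $s\in(t,t')$, then $K_j$ is $\delta$-steep for large $j$.
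\item[(iii)] Let $K_0\le K_1\le\cdots$ be $\delta$-steep, and let $K=\sup_nK_n$. If $N\le t$ on $\{K<\infty\}$, then
\[
K((1-\lambda)p+\lambda)\ge\min K+\delta t\lambda\qquad\text{whenever } K(p)<\infty\text{ and }0\le\lambda\le1.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $N(p_0)>t$, and (\ref{eq:growth}) gives $\widehat J_V(t)>\sT(V)=\widehat J_V(N(p_0))$. By convexity the right derivative at $t$ is negative.

(ii) Choose $s\in(t,t')$ with $\widehat K(s)<\widehat K(t)-\delta(s-t)$. For large $j$,
\[
\widehat K_j(s)<\widehat K(t)-\delta(s-t)\le\widehat K_j(t)-\delta(s-t),
\]
and convexity gives the claim.

(iii) Since $N((1-\lambda)p+\lambda)\le(1-\lambda)t$, convexity of $\widehat K_n$ gives
\[
K((1-\lambda)p+\lambda)\ge\widehat K_n((1-\lambda)t)\ge\widehat K_n(t)+\delta t\lambda\ge\inf K_n+\delta t\lambda.
\]
Let $n\to\infty$ and use Lemma \ref{lem:compact}~(ii).
\end{proof}

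\subsection{Proof of Theorem \ref{thm:main} (iii)}
There are $w_n\in W$ with $\|w_n\|_1\le1$ that converge $\kappa$-a.e.\ to some $v\notin W$. By Fatou's lemma, $\|v\|_1\le1$.

\underline{Step 1}. We choose a response for which $v(X)$ is not mean-independent of $U$ under the optimal coupling. By the Hahn--Banach theorem there is a Borel function $b$ on $\calX$ with $|b|\le1$, $\int bw\,d\kappa=0$ for all $w\in W$, and $\int bv\,d\kappa>0$. Pick a unit vector $\mathbf e$ such that $\langle\mathbf e,u\rangle$ is not $\mu$-a.e.\ constant. Let $X\sim\kappa$, let $\xi\in\{-1,1\}$ satisfy $\E[\xi\mid X]=b(X)$, and let $\nu$ be the law of $(X,\xi\mathbf e)$.

Put $\theta(u):=(\langle\mathbf e,u\rangle-\gamma)/\eps$, where $\gamma$ is chosen by the intermediate value theorem so that $\int\tanh\theta\,d\mu=0$. Define
\[
p_0(u,x,\xi\mathbf e):=1+\xi\tanh\theta(u)=e^{\xi\theta(u)}/\cosh\theta(u).
\]
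The choices of $\gamma$ and $b$ give $p_0\in\calP(W)$. Moreover,
\[
F_0:=c+\eps\log p_0=\big((\|u\|^2+1)/2-\eps\log\cosh\theta(u)\big)-\gamma\xi
\]
is the sum of an integrable function of $u$ and a bounded function of $y$. Hence $J(p_0)=\int F_0\,dR=D(F_0)$, and $p_0$ minimizes $J_W$. With $a:=\operatorname{sign}\theta$,
\[
\beta:=\int av(p_0-1)\,dR=\int|\tanh\theta|\,d\mu\int bv\,d\kappa\in(0,1].
\]

\underline{Step 2}. We choose $N$ and $t$. By Egorov's theorem there are Borel sets $B_1\supset B_2\supset\cdots$ in $\calX$ with $\kappa(B_j)\to0$ such that $w_n\to v$ uniformly outside each $B_j$. Define
\[
N(p):=\lim_{j\to\infty}\big\|(1-p)^+\one_{B_j}(x)\big\|_{L^\infty(R)}.
\]
The limit is nonincreasing, $N$ is convex, and $N(1)=0$.

Let $p\in\calP(W)$ and $s>N(p)$. For a suitable $j$ and a.e.\ $z$, the quantity $\int|p-1|\,d\mu=2\int(1-p)^+d\mu$ is at most $2s$ when $x\in B_j$, and at most $2$ otherwise. Thus
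\[
\int av(p-1)\,dR=\int a(v-w_n)(p-1)\,dR\le4s+2\sup_{B_j^c}|v-w_n|.
\]
Letting $n\to\infty$ and then $s\downarrow N(p)$ gives $\int av(p-1)\,dR\le4N(p)$.

Set $t:=\beta/8$. The functional $p\mapsto\int av(p-1)\,dR$ is continuous by Lemma \ref{lem:compact}~(i). It equals $\beta$ at $p_0$ and is at most $\beta/2$ on $\{p\in\calP(W):N(p)\le t\}$. By Lemma \ref{lem:steep}~(i), $J_W$ is $\delta$-steep for some $\delta>0$.

\underline{Step 3}. We construct the weight. Let $\psi(s):=(1+s)\log(1+s)-s$ for $s\ge-1$, and $\psi(s):=\infty$ for $s<-1$. For Borel $\rho:\calX\to[t,1]$, put
\[
K_\rho(p):=\int cp\,dR+\eps\int\rho\,\psi\Big(\frac{p-1}\rho\Big)\,dR,\qquad p\in\calP(W),
\]
and $K_\rho:=\infty$ on the rest of $\calP$. The function $\psi$ is nonnegative, convex and lower semicontinuous, and $\psi(0)=0$. Hence $\rho\,\psi(q/\rho)$ is nonincreasing in $\rho$ for each $q$. As $K_\rho=J_W$ for $\rho\equiv1$, every $K_\rho$ is admissible.

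Fix $t_n\in(t,1)$ with $t_n\downarrow t$, and set $\rho_0\equiv1$. Suppose that $K_{\rho_n}$ is $\delta$-steep. Let $\rho^{(j)}$ equal $\min\{\rho_n,t_n\}$ on $B_j$ and $\rho_n$ elsewhere. Consider $p$ with $K_{\rho_n}(p)<\infty$ and $N(p)<t_n$. For large $j$ we have $p-1\ge-\rho^{(j)}$ a.e. Treating the cases $p\le1$ and $p>1$ separately, we get
\[
0\le\rho^{(j)}\psi\big((p-1)/\rho^{(j)}\big)\le1+p\,(\log(p/t))^+.
\]
The right-hand side is integrable because $J(p)<\infty$. Since $\kappa(B_j)\to0$, it follows that $K_{\rho^{(j)}}(p)\to K_{\rho_n}(p)$. By Lemma \ref{lem:steep}~(ii) with $t'=t_n$, there is $j_n$ such that $K_{\rho^{(j_n)}}$ is $\delta$-steep. Set $\rho_{n+1}:=\rho^{(j_n)}$.

The $\rho_n$ decrease to a function $\rho$ with values in $[t,1]$. Monotone convergence and lower semicontinuity of $\psi$ give $K_{\rho_n}\uparrow K_\rho$. If $K_\rho(p)<\infty$, then $1-p\le\rho\le t_n$ a.e.\ on $\{x\in B_{j_n}\}$ for every $n$, so $N(p)\le t$. Lemma \ref{lem:steep}~(iii) shows that a minimizer $p_*$ of $K_\rho$ satisfies
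\begin{equation}\label{eq:kink}
K_\rho((1-\lambda)p_*+\lambda)-K_\rho(p_*)\ge\delta t\lambda,\qquad0\le\lambda\le1.
\end{equation}

\underline{Step 4}. We identify $K_\rho$ with an entropic VQR objective. Let $\bar\rho:=\int\rho\,d\kappa$, $d\nu':=\rho\,d\nu/\bar\rho$ and $R':=\mu\otimes\nu'$. The covariate law of $\nu'$ is comparable to $\kappa$. The affine map $p\mapsto p':=1+(p-1)/\rho$ fixes $1$ and satisfies
\[
(p'-1)\,dR'=\bar\rho^{-1}(p-1)\,dR.
\]
The marginal and mean-independence constraints are homogeneous linear conditions on this signed measure. So the map is a bijection from $\{p\in\calP(W):p\ge1-\rho\}$ onto the feasible densities for $(\mu,\nu')$. The primal objective $J'$ for $(\mu,\nu')$ satisfies
\[
J'(p')-J'(1)=\int\big(c\,(p'-1)+\eps\psi(p'-1)\big)\,dR'=\bar\rho^{-1}\big(K_\rho(p)-\bar c\big).
\]
Thus $p_*'$ is the optimal density for $(\mu,\nu')$. By (\ref{eq:kink}) and Proposition \ref{prop:defect}~(iii), these data have $\Delta(W)\ge\delta t/\bar\rho>0$. Proposition \ref{prop:defect}~(ii) completes the proof. \qed

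\subsection{Proof of Theorem \ref{thm:sub}}
Suppose that (\ref{eq:sb}) holds. If $w\in W$ and $\kappa(|w|\ge\eta)<\tau$, then $\|w\|_1<\eta/\tau$. So a sequence in $W$ that is Cauchy in measure is Cauchy in $L^1(\kappa)$. Every submodel is therefore nicely placed, and Theorem \ref{thm:main}~(ii) applies. From now on, suppose that (\ref{eq:sb}) fails for every $\tau$.

\underline{Step 1}. We find $\omega_j\in W$ with
\[
\int\omega_j\,d\kappa=0,\qquad\|\omega_j\|_1=1,\qquad\omega_j\to0\ \text{ in measure}.
\]
The failure of (\ref{eq:sb}) gives $w_j\in W$ of norm one that tend to $0$ in measure. After passing to a subsequence, $w_j\to0$ a.e.\ and the means $\int w_j\,d\kappa$ converge. By Fatou's lemma there is $l(j)>j$ with $\|w_j-w_{l(j)}\|_1\ge1/2$. These differences tend to $0$ in measure, and their means tend to $0$. Centering and normalizing them gives $\omega_j$.

Put $B_j^\pm:=\{\pm\omega_j>1\}$ and $B_j:=B_j^+\cup B_j^-$. By bounded convergence,
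\begin{equation}\label{eq:conc}
\kappa(B_j)\to0,\qquad\int_{B_j^c}|\omega_j|\,d\kappa\to0,\qquad\int_{B_j^\pm}\omega_j\,d\kappa\to\pm\frac12.
\end{equation}

\underline{Step 2}. We choose $N$ and $t$. Let $V_0$ be the space of constants and let $p_0$ minimize $J_{V_0}=J$. Since $p_0\notin\calP(W)$, there is a centered $v\in W$ such that
\[
N(p):=\int\Big|\int v(x)p(u,z)\,d\nu(z)\Big|\,d\mu(u)=\sup_{|a|\le1}\int a(u)v(x)p\,dR
\]
is positive at $p_0$. The function $N$ is convex, $N(1)=0$, and $N$ is lower semicontinuous by Lemma \ref{lem:compact}~(i). Set $t:=N(p_0)/2$. By Lemma \ref{lem:steep}~(i), $J_{V_0}$ is $\delta$-steep for some $\delta>0$.

\underline{Step 3}. Let $V$ be a finite-dimensional submodel with $v\notin V$, and let $0<s<t'$. We claim that
\begin{equation}\label{eq:claim}
\limsup_{j\to\infty}\widehat J_{V^{(j)}}(s)\le\widehat J_V(s),\qquad\text{where } V^{(j)}:=V+\spn\{v-t'\omega_j\}.
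\end{equation}
Take $p\in\calP(V)$ with $N(p)\le s$ and $J(p)<\infty$. Averaging over a partition does not increase $N$. Apply Lemma \ref{lem:step}, and then take a convex combination with $1$ that gives $1$ a small weight. At an arbitrarily small increase of $J$, we may thus assume that $p=\sum_i\one_{A_i}p_i$ is a step density, bounded away from zero, with $N(p)<s$.

We first change $p$ on $\{x\in B_j\}$ so that the new constraint nearly holds. The numbers $m_i:=\int vp_i\,d\nu$ satisfy $\sum_i\mu_im_i=0$ and $\sum_i\mu_i|m_i|=N(p)$. Hence
\[
\alpha_{i,\pm}:=1-\frac{N(p)}{t'}+\frac{2m_i^\pm}{t'}>0
\quad\text{satisfy}\quad
\sum_i\mu_i\alpha_{i,\pm}=1,\qquad\frac{t'}2(\alpha_{i,+}-\alpha_{i,-})=m_i.
\]
Let $\tilde p_i^{\,j}(z)$ equal $\alpha_{i,\pm}$ when $x\in B_j^\pm$, and $p_i(z)$ otherwise. These functions are bounded above and away from zero, uniformly in $j$, and $\sum_i\mu_i\tilde p_i^{\,j}=1$.

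Let $\Phi:\calX\to\R^k$ list a basis of $V$ followed by $v$. Let $\Phi_j$ be the same list with last entry $v-t'\omega_j$. The constraint errors
\[
\eta_i^j:=\int\Phi_j\,(\tilde p_i^{\,j}-1)\,d\nu\in\R^k
\]
satisfy $\sum_i\mu_i\eta_i^j=0$, and they tend to $0$ as $j\to\infty$. For the first $k-1$ entries, this holds because $p\in\calP(V)$ and $\kappa(B_j)\to0$. The last entry tends to $m_i-t'(\alpha_{i,+}-\alpha_{i,-})/2=0$ by (\ref{eq:conc}).

We next remove these errors. The entries of $\Phi$ are linearly independent in $L^1(\kappa)$, so there is a bounded $\Psi:\calX\to\R^k$ with $\int\Phi\Psi^\top d\kappa=I_k$. By (\ref{eq:conc}), $M_j:=\int_{B_j^c}\Phi_j\Psi^\top d\kappa\to I_k$. For large $j$, set
\[
p_i^j:=\tilde p_i^{\,j}-\one_{B_j^c}\Psi^\top M_j^{-1}\eta_i^j,\qquad p^j:=\sum_i\one_{A_i}p_i^j.
\]
Then $\int\Phi_j(p_i^j-1)\,d\nu=0$ and $\sum_i\mu_ip_i^j=1$. The corrections tend to $0$ uniformly, so $p^j\ge0$ for large $j$, and then $p^j\in\calP(V^{(j)})$. The $p^j$ are uniformly bounded and converge to $p$ in measure. Hence $J(p^j)\to J(p)$ and $N(p^j)\to N(p)<s$. This proves (\ref{eq:claim}).

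\underline{Step 4}. Fix $t_n>t$ with $t_n\downarrow t$. Suppose that $V_n$ is a finite-dimensional submodel and $J_{V_n}$ is $\delta$-steep. Then $v\notin V_n$, since otherwise $N=0$ on $\calP(V_n)$ and $\widehat J_{V_n}$ would be constant. By (\ref{eq:claim}) and Lemma \ref{lem:steep}~(ii), there is $j_n$ such that $J_{V_{n+1}}$ is $\delta$-steep for
\[
V_{n+1}:=V_n+\spn\{v-t_n\omega_{j_n}\}.
\]
Let $V\subset W$ be the closure of $\bigcup_nV_n$, so that $J_{V_n}\uparrow J_V$. Each $v-t_n\omega_{j_n}$ is a centered element of $V$. For $p\in\calP(V)$ and $|a|\le1$, it follows that
\[
\int avp\,dR=t_n\int a\,\omega_{j_n}p\,dR\le t_n\qquad\text{for all } n.
\]
Thus $N\le t$ on $\calP(V)$. Lemma \ref{lem:steep}~(iii) and Proposition \ref{prop:defect} give $\Delta(V)\ge\delta t>0$, so $V$ has no dual potentials. \qed

\section{Proofs for Section \ref{sec:ex}}\label{sec:pfex}
We use the following consequence of Fatou's lemma. If a linear space $E$ of measurable functions contains $1$ and is closed under $\kappa$-a.e.\ convergence, then $E\cap L^1(\kappa)$ is a nicely placed covariate space.

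\subsection{Proof of Proposition \ref{prop:ex}}
(i) The norm inequality passes to the closure by Fatou's lemma. The Paley--Zygmund inequality gives $\kappa(|w|\ge\|w\|_1/2)\ge1/(4C^2)$, so (\ref{eq:sb}) holds. The first paragraph of the proof of Theorem \ref{thm:sub} then shows that the space is nicely placed. If $w(X)\sim\mathcal N(m,\sigma^2)$, then $\|w\|_1\ge\max\{|m|,\sigma\sqrt{2/\pi}\}$. So Gaussian families satisfy the hypothesis with $C^2=1+\pi/2$.

(ii) Let $E$ consist of all measurable functions.

(iii) Put $\zeta:=(1,x'')$ and let $E$ consist of the functions $\langle b(x'),\zeta\rangle$ with $b$ Borel. Suppose that $w_n\in E$ and $w_n\to w$ a.e. For a.e.\ $x'$, the convergence holds a.e.\ under the conditional law given $X'=x'$. Finite-dimensional spaces are closed under convergence in measure, so $w(x',\cdot)$ is a linear function of $\zeta$ under that law. A Borel coefficient is given by weighted least squares:
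\[
b(X')=\E[q\zeta\zeta^\top\mid X']^\dagger\,\E[q\zeta w\mid X'],\qquad q:=(\|\zeta\|^2+w^2)^{-1},
\]
where $\dagger$ denotes the Moore--Penrose inverse. Hence $w\in E$. \qed

\subsection{Proof of Proposition \ref{prop:hyper}}
For $n\ge2$, the functions $b-n\one_{[0,1/n]}$ lie in $W$ and have norm at most $2$. They converge a.e.\ to $b\notin W$, so $W$ is not nicely placed.

Fix data with covariate law $\kappa$. By Proposition \ref{prop:defect}~(i), $F^\eps$ is the a.e.\ limit of a bounded sequence in $\calS(W)\subset\calS(L^1(\kappa))$. Lemma \ref{lem:closed} gives $F^\eps=G+h$ with $G\in L^1(\mu\otimes\kappa)$ and $h\in L^1(\nu)$.

The annihilator of $W$ in $L^\infty(\kappa)$ is spanned by $b$. So the $(u,x)$-marginal of $\pi^\eps$ has density $1+m(u)b(x)$ for some $m$ with $\int m\,d\mu=0$. Since $p^\eps>0$, we have $|m|<1$ a.e. For any $m'$ with $|m'|\le1$ and $\int m'\,d\mu=0$, the density $1+m'b$ is feasible. Optimality and (\ref{eq:deriv}) give
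\[
\int\gamma\,(m'-m)\,d\mu\ge0,\qquad\gamma(u):=\int G(u,x)b(x)\,d\kappa(x).
\]
Take $m'=m\pm a$, where $a$ is centered, $|a|\le1/n$, and $a$ vanishes outside $\{|m|\le1-1/n\}$. As $a$ and $n$ are arbitrary, $\gamma$ is a.e.\ equal to a constant $\gamma_0$. Then $F^\eps=(G-\gamma_0b)+(h+\gamma_0b)\in\calS(W)$, and Proposition \ref{prop:defect}~(ii) applies. \qed

\subsection{Proof of Theorem \ref{thm:add}}
(i) Let $E$ consist of the functions a.e.\ equal to $w_1(x_1)+w_2(x_2)$ with finite Borel $w_1,w_2$. Since $\kappa$ is equivalent to Lebesgue measure, Fubini's theorem shows that $w\in E$ if and only if
\[
w(x_1,x_2)-w(x_1,x_2')-w(x_1',x_2)+w(x_1',x_2')=0\qquad\text{for a.e. }(x,x').
\]
Hence $E$ is closed under a.e.\ convergence, and $W_{\rm add}\subset E\cap L^1(\kappa)$.

Conversely, truncation $T_M$ at $\pm M$ is odd and $1$-Lipschitz, so $|T_M(w_1)+T_M(w_2)|\le|w_1+w_2|$. By dominated convergence, every integrable element of $E$ lies in $W_{\rm add}$. Thus $W_{\rm add}=E\cap L^1(\kappa)$ is nicely placed.

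(ii) By Theorem \ref{thm:main}~(iii), it suffices to find $\kappa$, with density bounded away from zero, for which $W_{\rm add}$ is not nicely placed. Up to a null set, partition $[0,1]$ into intervals $I_*,I_0,I_1,\dots$ with $|I_n|=4^{-n-1}$ and $|I_*|=2/3$. Let $\lambda_{i,j,k}$ be the uniform distribution on the box $I_i\times I_j\times I_k$. Define
\[
\begin{aligned}
7\kappa&:=\mathrm{Leb}+\sum_{n\ge0}2^{-n}\big(\lambda_{n+1,n,n}+\lambda_{n,n,*}+\lambda_{n,*,n}\big),\\
\sigma&:=\lambda_{0,*,*}+\sum_{n\ge0}2^{-n-1}\big(\lambda_{n+1,n,n}-\lambda_{n,n,*}-\lambda_{n,*,n}\big).
\end{aligned}
\]
Then $\kappa$ is a probability measure with density at least $1/7$, and the signed measure $\sigma$ has a bounded density with respect to $\kappa$.

Each one-dimensional marginal of $\sigma$ has constant density on every interval of the partition. The first gives mass $1-2\cdot2^{-1}=0$ to $I_0$, mass $2^{-n}-2\cdot2^{-n-1}=0$ to $I_n$ for $n\ge1$, and no mass to $I_*$. The other two give mass $2^{-n-1}-2^{-n-1}=0$ to $I_n$ and mass $1-\sum_n2^{-n-1}=0$ to $I_*$. So all three marginals vanish, and $\int w\,d\sigma=0$ for all $w\in W_{\rm add}$.

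Now put
\[
b_L:=\sum_{n=0}^L2^n\one_{I_n},\qquad w_L(x):=b_L(x_1)-b_L(x_2)-b_L(x_3)\in W_{\rm add}.
\]
On the boxes indexed by $(n+1,n,n)$, $(n,n,*)$ and $(n,*,n)$, the function $w_L$ vanishes, except on the box $(L+1,L,L)$, where it equals $-2^{L+1}$. Also $\int|w_L|\,d\mathrm{Leb}\le3\sum_n2^n4^{-n-1}=3/2$. Hence $\|w_L\|_{L^1(\kappa)}\le(3/2+2)/7$.

The pointwise limit $v$ of the $w_L$ vanishes on all of those boxes and equals $1$ on the box $(0,*,*)$. Therefore $\int v\,d\sigma=1$ and $v\notin W_{\rm add}$, so $W_{\rm add}$ is not nicely placed. \qed

\begin{thebibliography}{CCDG22}

\bibitem[CCDG22]{CCDG22} G. Carlier, V. Chernozhukov, G. De Bie, and A. Galichon. Vector quantile regression and optimal transport, from theory to numerics. \emph{Empirical Economics}, 62(1):35--62, 2022.

\bibitem[CCG16]{CCG16} G. Carlier, V. Chernozhukov, and A. Galichon. Vector quantile regression: an optimal transport approach. \emph{The Annals of Statistics}, 44(3):1165--1192, 2016.

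\bibitem[CCG17]{CCG17} G. Carlier, V. Chernozhukov, and A. Galichon. Vector quantile regression beyond the specified case. \emph{Journal of Multivariate Analysis}, 161:96--102, 2017.

\bibitem[CMS25]{CMS25} G. Carlier, H. Malamut, and M. Sylvestre. Weak optimal transport with moment constraints: constraint qualification, dual attainment and entropic regularization. arXiv:2511.16211, 2025.

\bibitem[Csi75]{Csi75} I. Csisz\'ar. I-divergence geometry of probability distributions and minimization problems. \emph{The Annals of Probability}, 3(1):146--158, 1975.

\bibitem[CXZ26]{CXZ26} H. Chen, R. Xu, and X. Zhang. Entropic martingale optimal transport with Wasserstein relaxed marginal constraints. arXiv:2611.08743, 2026.

\bibitem[God84]{God84} G. Godefroy. Sous-espaces bien dispos\'es de $L^1$---applications. \emph{Transactions of the American Mathematical Society}, 286:227--249, 1984.

\bibitem[HWW93]{HWW93} P. Harmand, D. Werner, and W. Werner. \emph{$M$-Ideals in Banach Spaces and Banach Algebras}. Lecture Notes in Mathematics 1547, Springer, 1993.

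\bibitem[KFK+25]{KFK25} V. Kondratyev, A. Fishkov, N. Kotelevskii, M. Hegazy, R. Flamary, M. Panov, and E. Moulines. Neural optimal transport meets multivariate conformal prediction. arXiv:2509.25444, 2025.

\bibitem[Kom67]{Kom67} J. Koml\'os. A generalization of a problem of Steinhaus. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 18:217--229, 1967.

\bibitem[KP62]{KP62} M. I. Kadec and A. Pe{\l}czy\'nski. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. \emph{Studia Mathematica}, 21:161--176, 1962.

\bibitem[KW26a]{KW26a} K. Kato and B. Wang. Entropic vector quantile regression: Duality and Gaussian case. arXiv:2602.11290, 2026.

\bibitem[KW26b]{KW26b} K. Kato and B. Wang. Sinkhorn algorithms for entropic vector quantile regression. arXiv:2603.21554, 2026.

\bibitem[L\'eo08]{Leo08} C. L\'eonard. Minimization of entropy functionals. \emph{Journal of Mathematical Analysis and Applications}, 346:183--204, 2008.

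\bibitem[Men15]{Men15} S. Mendelson. Learning without concentration. \emph{Journal of the ACM}, 62(3), 2015.

\bibitem[Nut21]{Nut21} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2021.

\bibitem[NW24]{NW24} M. Nutz and J. Wiesel. On the martingale Schr\"odinger bridge between two distributions. arXiv:2401.05209, 2024.

\bibitem[RVRB22]{RVRB22} A. A. Rosenberg, S. Vedula, Y. Romano, and A. M. Bronstein. Fast nonlinear vector quantile regression. arXiv:2205.14977, 2022.

\end{thebibliography}
\end{document}
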